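# A Short Proof of the Consistency Theorem for Supervised Principal Components

Claude

*Autonomous unpublished manuscript*

The theory of supervised principal components rests on a sharp bound for the mean squared error of sample eigenvectors, stated as Theorem 2 of Bair, Hastie, Paul, and Tibshirani (2006). Existing proofs of bounds of this type linearize the eigenvector and control the remainder with a two-sided bound on a random matrix norm. We give a short, complete proof that needs neither step. Deleting one coordinate expresses the error exactly as a sum whose terms match those of the bound. The only high-dimensional estimate then required is one-sided, and it follows from conditioning a single quadratic form in two ways. The proof covers the full range of the theorem, including vanishing noise and more relevant features than samples.

KEY WORDS: Eigenvector; Latent variable; Principal components; Spiked covariance model.

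## 1. INTRODUCTION

Suppose that an outcome is to be predicted from many features measured on $N$ individuals, as in a gene expression study. The supervised principal components method keeps the features most associated with the outcome and regresses the outcome on their leading principal components. For this to work, the sample components of the relevant features must be close to their population counterparts. Theorem 2 of Bair, Hastie, Paul, and Tibshirani (2006), hereafter BHPT, says how close they are. This article gives an elementary proof of that theorem.

BHPT outlined a proof for fixed signal and noise levels, based on an eigenvector perturbation lemma and a covering of the sphere, and referred to Paul (2005) for the details. Paul and Johnstone (2012) used a second-order expansion to obtain a matching asymptotic equality under a further growth condition; see also Birnbaum, Johnstone, Nadler, and Paul (2013).

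The shortest derivation of the leading constant that we know is that of Koltchinskii and Lounici (2017b, thm. 3), for spectral projectors. It draws on two separately proved results: a remainder bound for the linearized projector, and the operator norm bounds of Koltchinskii and Lounici (2017a). The latter were first obtained by generic chaining, and later by decoupling with Gaussian comparison (van Handel 2016) and by variational arguments (Zhivotovskiy 2024; Bahmani 2025). That route also leaves an additive error bound of order at least $N^{-3/2}$. Further work is therefore needed when there is one factor and the noise vanishes quickly, a case that BHPT allow.

Our proof combines two ideas with earlier origins. The first is to solve the eigenvector equation in block form, as Paul (2007) and Nadler (2008, sec. 5) did to find limits when the dimension is proportional to $N$. Lemma A.1 is the classical "arrowhead" formula used by Nadler. Related exact formulas were used by Hauser, Kangro, Lember, and Matzinger (2017) for tail bounds, and by Dinh, Le, and Ho (2026) for limits in probability; the latter authors also condition on one Gaussian block. The second idea is to bound a matrix norm by testing the matrix on a random vector (Dixon 1983) and taking high moments (Barvinok 2002). Bahmani (2025, thm. 3) applied it to sample covariance matrices, obtaining a two-sided bound up to constants with the help of symmetrization and Latała's moment inequality.

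Our contribution is to show that the exact formula gives the sharp bound in expectation once the sample covariance matrix is bounded *from above*, with a lower bound needed only on a block of fixed size. For the upper bound, positivity reduces the random vector argument to chi-squared moments. As a result there is no expansion, remainder term, covering, or appeal to random matrix theory.

Section 2 summarizes the argument. Section 3 states the theorem and its consequences for regression and feature selection, and Section 4 discusses limitations. The Appendix gives the complete proof.

## 2. SUMMARY OF THE ARGUMENT

Let $\ell_1\ge\ell_2\ge\cdots$ be the population eigenvalues. The target for the mean squared error of the $k$th sample eigenvector is

$$
R_N=\frac1N\sum_{j\ne k}\frac{\ell_k\ell_j}{(\ell_k-\ell_j)^2}. \tag{1}
$$

We work in the population eigenbasis, where the columns of the data matrix are independent, and proceed as follows:

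1. Delete column $k$, and let $\mu_j$, $j\neq k$, be the sample eigenvalues of what remains. If $\hat\ell_k$ is the $k$th sample eigenvalue of the full matrix, then the squared tangent of the error angle is exactly $\sum_{j\ne k}\xi_j^2/(\hat\ell_k-\mu_j)^2$. Given the remaining columns, $\xi_j$ is $\mathrm N(0,\ell_k\mu_j/N)$.
2. Show that, outside an event of exponentially small probability, each denominator is at least nearly as large as its counterpart in (1).
3. Take expectations of the numerators, and check that the exceptional event is negligible.

A small noise eigenvalue only makes its denominator larger. This is why the noise eigenvalues never have to be bounded from below.

## 3. THEORETICAL RESULTS

### 3.1 Setup

Let $\mathbf X$ be the $N\times p$ matrix of relevant features. (BHPT write $\mathbf X_1$, $p_1$, and $\boldsymbol\Sigma_1$ for our $\mathbf X$, $p$, and $\boldsymbol\Sigma$.) Its rows are iid $\mathrm N_p(\mathbf 0,\boldsymbol\Sigma)$, with

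$$
\boldsymbol\Sigma=\sum_{k=1}^M\lambda_k\boldsymbol\theta_k\boldsymbol\theta_k^T+\sigma^2\mathbf I. \tag{2}
$$

Here the $\boldsymbol\theta_k$ are orthonormal, $\lambda_1\ge\cdots\ge\lambda_M>0$, $\sigma^2>0$, and $1\le M\le p-1$. The number $M$ is fixed, and everything else may depend on $N$. The eigenvalues of $\boldsymbol\Sigma$ are $\ell_j=\lambda_j+\sigma^2$ for $j\le M$ and $\ell_j=\sigma^2$ for $j>M$.

As in BHPT (secs. 9.1 and 9.2), $\hat\ell_k$ is the $k$th largest eigenvalue of $\mathbf S=\mathbf X^T\mathbf X/N$, and $\hat{\boldsymbol\theta}_k$ is a corresponding unit eigenvector. With $\operatorname{sign}(0)=1$, the loss between unit vectors is

$$
\operatorname{dist}^2(\mathbf a,\mathbf b)=\|\mathbf a-\operatorname{sign}(\mathbf a^T\mathbf b)\,\mathbf b\|^2=2(1-|\mathbf a^T\mathbf b|).
$$

We keep their labels for the conditions, in which $N\to\infty$:

- **A1′.** $\lambda_1\to c\in(0,\infty)$, $\sigma^2\to\sigma_0^2\in[0,\infty)$, and $\lambda_k/\lambda_1\to\rho_k$, where $1=\rho_1>\cdots>\rho_M>0$.
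- **A2′.** $\sigma^2p/(N\lambda_1)\to0$.

Their conditions A1 and A2 ask that the $\lambda_k$ be distinct and that $p\to\infty$ with $p/N\to0$. When $\sigma^2$ and the $\lambda_k$ are fixed, these imply A1′ and A2′.

### 3.2 Estimation of the Eigenvectors and Eigenvalues

**Theorem 1** (BHPT, thm. 2). *Let $h(x)=x^2/(1+x)$ and $g(x,y)=(x-y)^2/(xy)$. Under (2), A1′, and A2′, for each $1\le k\le M$,*

$$
\mathbb E\operatorname{dist}^2(\hat{\boldsymbol\theta}_k,\boldsymbol\theta_k)\le\Bigg[\frac{p}{Nh(\lambda_k/\sigma^2)}+\frac1N\sum_{j\le M,\ j\ne k}\frac1{g(\lambda_k+\sigma^2,\lambda_j+\sigma^2)}\Bigg](1+o(1)), \tag{3}
$$

*and $\hat\ell_k-\ell_k\to0$ in probability. In particular:*

- *If also $\lambda_1/\sigma^2\to\infty$, then $\hat\ell_k=\lambda_k(1+o_P(1))$.*
- *For fixed $\sigma^2$ and $\lambda_1,\ldots,\lambda_M$, conditions A1 and A2 give both (3) and $\hat\ell_k\to\lambda_k+\sigma^2$ in probability.*

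Because $1/h(\lambda_k/\sigma^2)=\ell_k\sigma^2/(\ell_k-\sigma^2)^2$, the quantity $R_N$ in (1) is the bracket in (3) with $p$ replaced by $p-M$. In the Appendix we prove the slightly stronger bound $R_N(1+o(1))$.

### 3.3 Estimation of the Regression Coefficients

Consistency of the regression step follows quickly. In the model of BHPT, the $i$th row of $\mathbf X$ and the (unscaled) response are

$$
X_i=\sum_{l=1}^M\sqrt{\lambda_l}\,\eta_{il}\boldsymbol\theta_l+\sigma\mathbf w_i,\qquad Y_i=\beta_0+\sum_{l=1}^K\beta_l\eta_{il}+\tau e_i .
$$

Here $K\le M$, the $\beta_l$ and $\tau$ are fixed, and all $\eta_{il}$, $w_{ij}$, and $e_i$ are independent $\mathrm N(0,1)$. Let $\hat\lambda_k=\max(\hat\ell_k-\hat\sigma^2,0)$, with $\hat\sigma^2$ consistent. When $\hat\lambda_k>0$, their estimate is

$$
\tilde\beta_k=\hat\lambda_k^{-1/2}\,\hat{\boldsymbol\theta}_k^T\hat{\boldsymbol\zeta},\qquad \hat{\boldsymbol\zeta}=\frac1N\sum_iX_iY_i .
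$$

The mean of $\hat{\boldsymbol\zeta}$ is $\boldsymbol\zeta=\sum_{l\le K}\beta_l\sqrt{\lambda_l}\,\boldsymbol\theta_l$. The Cauchy–Schwarz inequality and Gaussian fourth moments give

$$
\mathbb E\|\hat{\boldsymbol\zeta}-\boldsymbol\zeta\|^2\le\frac1N\sum_j\mathbb E(X_{1j}^2Y_1^2)\le\frac{3\,\mathbb E(Y_1^2)\operatorname{tr}\boldsymbol\Sigma}{N}\to0 .
$$

Choose signs so that $\hat{\boldsymbol\theta}_k^T\boldsymbol\theta_k\ge0$. The right side of (3) tends to 0, so Theorem 1 yields $\tilde\beta_k\to\beta_k$ in probability for $1\le k\le K$.

### 3.4 The Role of Feature Selection

BHPT also assume that the event $E$ on which screening returns exactly the relevant features has probability tending to 1. Their estimates $\hat{\boldsymbol\theta}_k$ and $\hat\ell_k$ are defined from the relevant block, so Theorem 1 does not need this assumption. Its role is to carry the conclusions over to the estimates computed after screening, which agree with ours on $E$.

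All statements in probability carry over at once. So does (3) conditionally on $E$, because conditioning increases the expectation of a nonnegative variable by a factor of at most $1/\mathbb P(E)$. The unconditional risk after screening exceeds the left side of (3) by at most $2\mathbb P(E^c)$, so it obeys (3) when $\mathbb P(E^c)=o(R_N)$. Some rate is necessary for this last statement: a rule that returns only irrelevant features with probability $R_N^{1/2}$ has risk at least $2R_N^{1/2}$.

## 4. DISCUSSION AND LIMITATIONS

The dimension enters the proof only through $\operatorname{tr}\boldsymbol\Sigma$. Hence bounded $p$, growing $p=o(N)$, and $p\gg N$ with small noise require no separate treatment.

The brevity comes from the Gaussian model of the theorem, which makes the rotated columns independent and the quadratic forms chi-squared. The perturbation methods cited in Section 1 give more than Theorem 1 asserts, including matching lower bounds, results for general spectra, and normal approximations. We have not attempted to recover these.

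## APPENDIX: PROOF OF THEOREM 1

Write $\mathbf A\preceq\mathbf B$ if $\mathbf B-\mathbf A$ is positive semidefinite, and $\|\mathbf A\|$ for the operator norm. We use three textbook consequences of the min–max principle for symmetric matrices (Horn and Johnson 2013, chap. 4):

- **(a)** If $\mathbf A\preceq\mathbf B$, then each ordered eigenvalue of $\mathbf A$ is at most the corresponding eigenvalue of $\mathbf B$.
- **(b)** The $j$th largest eigenvalue is at least the smallest eigenvalue of the leading $j\times j$ block.
- **(c)** The sum of the $r$ smallest eigenvalues is at most the sum of any $r$ diagonal entries.

We also use the scalar Chernoff bound. If a fixed distribution has a finite moment generating function near 0, then an average of $N$ iid draws deviates from its mean by more than a fixed positive amount with probability exponentially small in $N$.

A rotation changes neither the eigenvalues nor the loss. We may therefore take $\boldsymbol\Sigma=\operatorname{diag}(\ell_1,\ldots,\ell_p)$ and $\boldsymbol\theta_k=\mathbf e_k$, the $k$th coordinate vector. The columns $\mathbf x_j\sim\mathrm N_N(\mathbf 0,\ell_j\mathbf I)$ of $\mathbf X$ are then independent.

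Fix $k\le M$, let $\mathbf X_{-k}$ be $\mathbf X$ without column $k$, and set

$$
\mathbf A=\mathbf X_{-k}^T\mathbf X_{-k}/N,\qquad\mathbf b=\mathbf X_{-k}^T\mathbf x_k/N .
$$

Label the eigenvalues $\mu_j$ of $\mathbf A$ in decreasing order by $j\in\{1,\ldots,p\}\setminus\{k\}$. Choose corresponding orthonormal eigenvectors $\mathbf a_j$ as functions of $\mathbf X_{-k}$, and put $\xi_j=\mathbf a_j^T\mathbf b$. Finally, write $\mathbf v=\hat{\boldsymbol\theta}_k$ and $L=\operatorname{dist}^2(\mathbf v,\mathbf e_k)=2(1-|v_k|)$.

**Lemma A.1.** *If $\hat\ell_k$ is not an eigenvalue of $\mathbf A$, then*

$$
L\le\sum_{j\ne k}\frac{\xi_j^2}{(\hat\ell_k-\mu_j)^2}.
$$

*Proof.* The rows of $\mathbf S\mathbf v=\hat\ell_k\mathbf v$ other than row $k$ read $(\hat\ell_k\mathbf I-\mathbf A)\mathbf v_{-k}=v_k\mathbf b$. Thus $v_k\ne0$, since otherwise $\mathbf v=\mathbf 0$. The sum therefore equals

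$$
\|(\hat\ell_k\mathbf I-\mathbf A)^{-1}\mathbf b\|^2=\frac{1-v_k^2}{v_k^2}=(1-|v_k|)\,\frac{1+|v_k|}{v_k^2}\ge L.\qquad\square
$$

**Lemma A.2.** *For all $t,\delta>0$,*

$$
\mathbb P\big\{\mathbf S\not\preceq e^{2t}(\boldsymbol\Sigma+\delta\mathbf I)\big\}\le2\lceil tN\rceil\exp\Big(-t^2N+\frac{\operatorname{tr}\boldsymbol\Sigma}{2\delta}\Big).
$$

*Proof.* Let $\mathbf T=(\boldsymbol\Sigma+\delta\mathbf I)^{-1/2}\mathbf S(\boldsymbol\Sigma+\delta\mathbf I)^{-1/2}$, the normalization familiar from ridge regression. The event in question is $\{\|\mathbf T\|>e^{2t}\}$. Take $\mathbf z\sim\mathrm N_p(\mathbf 0,\mathbf I)$ independent of $\mathbf X$, and view $\mathbf z^T\mathbf T\mathbf z$ in two ways.

Given $\mathbf X$, it is at least $\|\mathbf T\|(\mathbf u^T\mathbf z)^2$, where $\mathbf u$ is a leading unit eigenvector of the positive semidefinite matrix $\mathbf T$, and $(\mathbf u^T\mathbf z)^2\sim\chi_1^2$. Given $\mathbf z$, it is the average of the squares of $N$ independent centered normal variables with variance $Q=\sum_jz_j^2\ell_j/(\ell_j+\delta)$. Hence, for each integer $m\ge1$,

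$$
\mathbb E\|\mathbf T\|^m\cdot\mathbb E(\chi_1^2)^m\le\mathbb E(\mathbf z^T\mathbf T\mathbf z)^m=\mathbb EQ^m\cdot\mathbb E(\chi_N^2/N)^m .
$$

The scalar factors satisfy

$$
\begin{aligned}
\mathbb E(\chi_1^2)^m&=1\cdot3\cdots(2m-1)\ge2^{m-1}(m-1)!,\\
\mathbb E(\chi_N^2/N)^m&=\prod_{i=0}^{m-1}(1+2i/N)\le e^{m(m-1)/N},\\
\mathbb EQ^m&\le2^mm!\,\mathbb Ee^{Q/2}=2^mm!\prod_j(1+\ell_j/\delta)^{1/2}\le2^mm!\,e^{\operatorname{tr}\boldsymbol\Sigma/(2\delta)}.
\end{aligned}
$$

Take $m=\lceil tN\rceil$, so that $(m-1)/N\le t$. Then $\mathbb E\|\mathbf T\|^m\le2m\exp\{tm+\operatorname{tr}\boldsymbol\Sigma/(2\delta)\}$. Markov's inequality and $tm\ge t^2N$ finish the proof. $\square$

*Proof of Theorem 1.* By A1′ and A2′, there are constants $C,\gamma>0$ such that, for large $N$,

$$
\ell_1\le C,\qquad\ell_j-\ell_{j+1}\ge\gamma\quad(j\le M),\qquad\operatorname{tr}\boldsymbol\Sigma=o(N).
$$

Fix $0<\epsilon<\gamma/2$. With the subscript $[M]$ denoting the leading $M\times M$ block, define

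$$
G=\big\{\mathbf S\preceq\boldsymbol\Sigma+\epsilon\mathbf I\ \text{ and }\ \mathbf S_{[M]}\succeq\boldsymbol\Sigma_{[M]}-\epsilon\mathbf I\big\}.
$$

Then $\mathbb P(G^c)$ is exponentially small in $N$. For the first condition, apply Lemma A.2 with fixed $t,\delta>0$ such that $(e^{2t}-1)C+e^{2t}\delta\le\epsilon$. The second condition holds if each of the $M^2$ entries of $\mathbf S_{[M]}-\boldsymbol\Sigma_{[M]}$ is at most $\epsilon/M$ in absolute value. Each entry is $\sqrt{\ell_i\ell_j}\le C$ times an average of $N$ iid copies of $Z^2-1$ or $ZZ'$, with $Z,Z'$ independent $\mathrm N(0,1)$, so the Chernoff bound applies.

*The eigenvalues.* On $G$ we have $\mathbf A\preceq\operatorname{diag}(\ell_j+\epsilon:j\ne k)$, and $\mathbf A$ shares its leading $(k-1)\times(k-1)$ block with $\mathbf S$. Thus (a) and (b) give

$$
|\hat\ell_k-\ell_k|\le\epsilon,\qquad\mu_j\le\ell_j+\epsilon\quad(j\ne k),\qquad\mu_j\ge\ell_j-\epsilon\quad(j<k). \tag{A.1}
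$$

Because $\epsilon$ is arbitrary, $\hat\ell_k=\lambda_k+\sigma^2+o_P(1)$. As $\lambda_k\to c\rho_k>0$, all assertions about $\hat\ell_k$ follow. Considering $j<k$ and $j>k$ in turn, we also see that on $G$,

$$
|\hat\ell_k-\mu_j|\ge|\ell_k-\ell_j|-2\epsilon\ge(1-2\epsilon/\gamma)\,|\ell_k-\ell_j|>0\qquad(j\ne k). \tag{A.2}
$$

*The loss on $G$.* Given $\mathbf X_{-k}$, the vector $\mathbf b$ has mean $\mathbf 0$ and covariance $\ell_k\mathbf A/N$, so $\mathbb E(\xi_j^2\mid\mathbf X_{-k})=\ell_k\mu_j/N$. For $j\le M$, $j\ne k$, use (A.1) and the fact that $\mu_j$ is a function of $\mathbf X_{-k}$:

$$
\mathbb E(\xi_j^21_G)\le\mathbb E\big(\xi_j^21_{\{\mu_j\le\ell_j+\epsilon\}}\big)\le\frac{\ell_k(\ell_j+\epsilon)}N\le\Big(1+\frac\epsilon\gamma\Big)\frac{\ell_k\ell_j}N .
$$

The indices $j>M$ share the gap $\ell_k-\ell_j=\lambda_k$, so only their total matters. By (c),

$$
\sum_{j>M}\mathbb E\xi_j^2=\frac{\ell_k}N\,\mathbb E\sum_{j>M}\mu_j\le\frac{\ell_k}N\,\mathbb E\sum_{j>M}S_{jj}=\sum_{j>M}\frac{\ell_k\ell_j}N .
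$$

Combining these bounds with Lemma A.1 and (A.2) gives

$$
\mathbb E(L1_G)\le\frac{1+\epsilon/\gamma}{(1-2\epsilon/\gamma)^2}\,R_N . \tag{A.3}
$$

*The loss off $G$.* We claim that $(\mathbb EL^2)^{1/2}=O(NR_N)$. If $M\ge2$, this holds because $L\le2$ and $NR_N\ge\gamma^2/C^2$. If $M=1$, then $\mathbf S\succeq\hat\ell_1\mathbf v\mathbf v^T$ and $\hat\ell_1\ge S_{11}$ give $v_j^2\le S_{jj}/S_{11}$, so

$$
L\le2\sum_{j>1}v_j^2\le\frac{2\sum_{j>1}S_{jj}}{S_{11}}=\frac{2(p-1)\sigma^2}{\ell_1}\,F\le2NR_N\,F .
$$

Here $F$ has the $F$ distribution with $N(p-1)$ and $N$ degrees of freedom, and $\mathbb EF^2\le3N^2/\{(N-2)(N-4)\}$ for $N>4$. This proves the claim. Since $\mathbb P(G^c)$ is exponentially small, the Cauchy–Schwarz inequality gives

$$
\mathbb E(L1_{G^c})\le O(NR_N)\,\mathbb P(G^c)^{1/2}=o(R_N). \tag{A.4}
$$

Add (A.3) and (A.4), let $N\to\infty$, and then let $\epsilon\downarrow0$. We obtain $\limsup_N\mathbb EL/R_N\le1$, which implies (3). $\square$

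## REFERENCES

Bahmani, S. (2025), "Variational Tail Bounds for Norms of Random Vectors and Matrices," arXiv:2503.17300 (version of June 2026).

Bair, E., Hastie, T., Paul, D., and Tibshirani, R. (2006), "Prediction by Supervised Principal Components," *Journal of the American Statistical Association*, 101, 119–137.

Barvinok, A. (2002), "Estimating $L^\infty$ Norms by $L^{2k}$ Norms for Functions on Orbits," *Foundations of Computational Mathematics*, 2, 393–412.

Birnbaum, A., Johnstone, I. M., Nadler, B., and Paul, D. (2013), "Minimax Bounds for Sparse PCA With Noisy High-Dimensional Data," *The Annals of Statistics*, 41, 1055–1084.

Dinh, T. H., Le, C. T., and Ho, M. T. (2026), "Spectral Reduction of Sample Covariance Matrices and Applications to Principal Component Analysis," arXiv:2612.16989.

Dixon, J. D. (1983), "Estimating Extremal Eigenvalues and Condition Numbers of Matrices," *SIAM Journal on Numerical Analysis*, 20, 812–814.

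Hauser, R., Kangro, R., Lember, J., and Matzinger, H. (2017), "Quantifying the Estimation Error of Principal Components," arXiv:1710.10124.

Horn, R. A., and Johnson, C. R. (2013), *Matrix Analysis* (2nd ed.), Cambridge, U.K.: Cambridge University Press.

Koltchinskii, V., and Lounici, K. (2017a), "Concentration Inequalities and Moment Bounds for Sample Covariance Operators," *Bernoulli*, 23, 110–133.

——— (2017b), "Normal Approximation and Concentration of Spectral Projectors of Sample Covariance," *The Annals of Statistics*, 45, 121–157.

Nadler, B. (2008), "Finite Sample Approximation Results for Principal Component Analysis: A Matrix Perturbation Approach," *The Annals of Statistics*, 36, 2791–2817.

Paul, D. (2005), "Nonparametric Estimation of Principal Components," Ph.D. thesis, Stanford University.

——— (2007), "Asymptotics of Sample Eigenstructure for a Large Dimensional Spiked Covariance Model," *Statistica Sinica*, 17, 1617–1642.

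Paul, D., and Johnstone, I. M. (2012), "Augmented Sparse Principal Component Analysis for High Dimensional Data," arXiv:1202.1242.

van Handel, R. (2016), "Structured Random Matrices," arXiv:1610.05200.

Zhivotovskiy, N. (2024), "Dimension-Free Bounds for Sums of Independent Matrices and Simple Tensors via the Variational Principle," *Electronic Journal of Probability*, 29; arXiv:2108.08198.
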